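# How Much Correlation Can Be Transmitted over the Bosonic Arbitrarily Varying Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer who can imitate the sender prevents reliable communication, but sender and receiver may still obtain correlated bits. We determine how large this correlation can be when sender and jammer feed the two ports of a beam splitter. Both are limited in their total photon number over an asymptotically long block, the receiver may use any measurement, and there is neither shared randomness nor feedback. Outside a discrete set of jamming energies, the optimal correlation with a uniform sender bit is the reciprocal of an integer, and we find all thresholds in closed form. Take a $50:50$ beam splitter, $E$ photons per mode at the sender, and a jammer who may use any quantum state. The correlation then falls from $1/L$ to $1/(L+1)$ when the jamming energy per mode passes $L^2E$ if the sender uses mixtures of coherent states, $L^2E+(L-1)/2$ for mixtures of Gaussian states, and $L^2E+\lfloor L/2\rfloor$ for arbitrary states. The last thresholds are attained with grid states and heterodyne detection.

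## 1 Introduction

Arbitrarily Varying Channels (AVCs) [1] describe communication in the presence of a jammer. Their capacity can depend drastically on whether sender and receiver share randomness [2]. Without it, a jammer who is able to imitate the sender *symmetrizes* the channel and forces the capacity to zero [3, 4]. For the Gaussian AVC this happens as soon as the jammer is as strong as the sender [5].

In the bosonic AVC, sender and jammer control the two inputs of a beam splitter. The capacity with shared randomness was studied in [6], and was shown in [7] to equal the thermal-loss capacity even for entangled attacks. Nötzel and Seitz [8, 9] asked how the parties could get started without such a resource. Motivated by [10], they let the sender keep one half of a bipartite state and transmit the other. In [8], homodyne detection then yields a pair of bits with distribution
$$q=\lambda_cq_c+\lambda_{-1}q_{-1}+\lambda_1q_1,$$
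where $q_c$ is a perfectly shared uniform bit and $q_{\pm1}$ are product distributions. They bound $\lambda_c$ away from zero and deduce positive capacity against a jammer whose energy is limited in every single transmission. Their argument applies both to Two-Mode Squeezed Vacuum (TMSV) states and to thermal light divided at a beam splitter.

This leaves a quantitative question open: *If the jammer may distribute its energy freely over the block, what is the largest weight $\lambda_c$ that any protocol can guarantee, and does it depend on the kind of light that is sent?*

In this work, we show that the optimum is a staircase in the jamming energy with values $1,\frac12,\frac13,\ldots$, and we locate every step. An optimal attack superimposes $L$ counterfeit signals. For nonclassical signals, this superposition may become a physical state only after noise has been added. We compute the necessary amount of Gaussian noise exactly. We then show that the sender can force the jammer to pay for it across the whole block, while using nonclassical light in only a small fraction of the modes. Squeezed light thereby outperforms classically correlated light by an unbounded factor as the sender's energy tends to zero. The grid states of Gottesman, Kitaev and Preskill (GKP) [11] can do better still.

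The closest classical results concern the detection of a scalar binary signal in amplitude-bounded interference [12, 13, 14]. There, the worst noise is uniform on equally spaced points, and the best detector randomizes over thresholds. Our staircase for coherent states is essentially this result, and we adapt both strategies. Superimposed counterfeit codewords also govern list decoding over the Gaussian AVC [15]. Message-dependent noise was used for keyless authentication in [16], and quantum noise for the detection of spoofing in [17, 18]. Random passive rotations make the jammer look thermal in [7], but they are shared with the receiver there and private here.

Our attack uses the known rules for convolving Wigner functions [19, 20]. We prove that the noise these rules call for is necessary for every $L$ and every transmissivity. For one signal and a classical jammer, this is the known value of the maximal nonclassical depth [21].

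## 2 System Model and Result

**System Model.** Fix a transmissivity $0<\eta<1$ and put $G:=\eta/(1-\eta)$. In each of $n$ transmissions the receiver obtains the mode $\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat b$, where $\hat a$ belongs to the sender and $\hat b$ to the jammer. We write $\mathcal N(\rho\otimes\sigma)$ for the $n$-mode output state and $\hat N$ for the total photon number.

**Definition 1 (Jammer).** A state has *type* $0$ if it is a mixture of coherent states. Every state has *type* $1$. For $P>0$, the set $\mathcal J_0$ consists of all mixtures of $n$-mode coherent states $|\beta\rangle$ with $|\beta|^2\le nP$. The set $\mathcal J_1$ consists of all $n$-mode states supported on $\hat N\le nP$.

**Definition 2 (Protocol).** The sender class $X$ is one of $\mathsf{coh}$ (mixtures of coherent states), $\mathsf{Gauss}$ (mixtures of Gaussian states) and $\mathsf{all}$ (all states). A protocol consists of $n$-mode states $\rho_+,\rho_-$ of class $X$ and a measurement $\{M_+,M_-\}$. The sender holds a uniform bit $U\in\{\pm1\}$ and transmits $\rho_U$. The receiver's outcome is $V\in\{\pm1\}$. Against a jammer of type $j\in\{0,1\}$, the protocol guarantees the correlation
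$$\mathrm{corr}:=\inf_{\sigma\in\mathcal J_j}\mathbb E[UV]=\inf_{\sigma\in\mathcal J_j}\tfrac12\mathrm{Tr}\big[(M_+-M_-)\,\mathcal N((\rho_+-\rho_-)\otimes\sigma)\big].$$
We define $\Lambda^{X,j}(E,P)$ as the supremum of $\limsup_{n\to\infty}\mathrm{corr}$ over all sequences of protocols for which the probability of $\hat N>nE$ tends to zero in both states $\rho_\pm$.

**Remark 1.** For the distribution $q$ above, $\mathbb E[UV]=\lambda_c$. Definition 2 covers every procedure in which the sender prepares bipartite states, measures the retained parts, possibly adaptively, and ends with a uniform bit. One takes $\rho_\pm$ to be the transmitted states conditioned on that bit. Divided thermal light leads to the class $\mathsf{coh}$, and TMSV states with homodyne detection lead to $\mathsf{Gauss}$. Unlike [8], we impose both energy limits on the block as a whole, and we do not restrict the receiver.

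For $L\ge1$, and with $x_+:=\max\{x,0\}$, define
$$D_L:=\begin{cases}0,&X=\mathsf{coh},\\[2pt] \tfrac12(LG-j)_+,&X=\mathsf{Gauss},\\[2pt] \displaystyle\min_{k\in\{0,\ldots,L\}}\max\{kG,\ (L-k)G-j\},&X=\mathsf{all}.\end{cases}\tag{1}$$
Put $P_0:=0$ and $P_L:=L^2GE+D_L$. For $E>0$ these numbers increase strictly to infinity.

**Theorem 1.** *Let $0<\eta<1$ and $E,P>0$. For each sender class $X$, each $j\in\{0,1\}$ and each $L\ge1$:*

1. *If $P>P_L$, then $\Lambda^{X,j}(E,P)\le 1/(L+1)$.*
2. *If $P<P_L$, then $\Lambda^{X,j}(E,P)\ge 1/L$. Heterodyne detection with randomized classical processing suffices for this bound.*

*In particular, $\Lambda^{X,j}(E,P)=1/L$ whenever $P_{L-1}<P<P_L$.*

We do not determine the value at the thresholds themselves.

**Remark 2.** For the $50:50$ beam splitter, the thresholds $P_L$ are as follows.

| Sender | Jammer of type $0$ | Jammer of type $1$ |
|---|---|---|
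| $\mathsf{coh}$ | $L^2E$ | $L^2E$ |
| $\mathsf{Gauss}$ | $L^2E+L/2$ | $L^2E+(L-1)/2$ |
| $\mathsf{all}$ | $L^2E+\lceil L/2\rceil$ | $L^2E+\lfloor L/2\rfloor$ |

Nonclassical light therefore helps even against a jammer who can prepare every state that the sender can. For $E=0.01$, $P=0.9$ and $j=1$, the optimal correlations of the three classes are $\frac1{10}$, $\frac13$ and $\frac12$.

**Remark 3.** For fixed $P$, the theorem gives $\Lambda^{\mathsf{coh},j}\sim\sqrt{GE/P}$ as $E\to0$. In contrast,
$$\Lambda^{\mathsf{Gauss},j}(E,P)\ge\frac1{\lfloor(2P+j)/G\rfloor+1}\qquad\text{for every }E>0.$$
Our Gaussian protocol needs only coherent states, passive optics and squeezed vacua. The latter result from homodyning one half of a TMSV state and displacing the other. The two resources of [8] thus differ by an unbounded factor in our model. For $P>P_1$, not even one bit can be sent reliably. This does not conflict with [8], where the jammer cannot pool its energy.

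**Phase Space Conventions.** We write $\langle\xi,\zeta\rangle=\sum_i\bar\xi_i\zeta_i$ and $e_\xi(z):=\exp(\langle z,\xi\rangle-\langle\xi,z\rangle)$. With $W(\xi)=\exp\sum_i(\xi_i\hat a_i^\dagger-\bar\xi_i\hat a_i)$, set
$$\chi_\rho(\xi):=\mathrm{Tr}\,\rho W(\xi),\qquad\Phi_\rho(\xi):=e^{|\xi|^2/2}\chi_\rho(\xi).$$
A coherent state $|\alpha\rangle$ has $\Phi(\xi)=e_\xi(\alpha)$, and the channel acts as
$$\Phi_{\mathcal N(\rho\otimes\sigma)}(\xi)=\Phi_\rho(\sqrt\eta\,\xi)\,\Phi_\sigma(\sqrt{1-\eta}\,\xi).\tag{2}$$

For $h\in\mathbb R$, a continuous function $f$ with $f(0)=1$ is called *$h$-positive* if all finite matrices
$$\big[f(\xi_a-\xi_b)\,e^{\mathrm ih\,\mathrm{Im}\langle\xi_a,\xi_b\rangle}\big]_{a,b}\tag{3}$$
are positive semidefinite. The theorems of Bochner ($j=0$) and of Kastler, Loupias and Miracle-Sole ($j=1$, see [20]) state that
$$F=\Phi_\sigma\text{ for a state }\sigma\text{ of type }j\iff e^{-j|\xi|^2/2}F(\xi)\text{ is }j\text{-positive}.\tag{4}$$

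The symbol $Z_t$ denotes a circular complex Gaussian vector of variance $t$ per coordinate, so that $\mathbb Ee_\xi(Z_t)=e^{-t|\xi|^2}$. It is independent of all other variables unless stated otherwise. For real random variables we write $S_n\lesssim x$ if $\mathbb P(S_n>x+\delta)\to0$ for every $\delta>0$. We use three standard facts.

* **(H1)** The heterodyne outcome $A\in\mathbb C^n$ of a state $\rho$ satisfies $\mathbb Ee_\xi(A)=e^{-|\xi|^2}\Phi_\rho(\xi)$. The measurement can be carried out mode by mode in any orthonormal basis of $\mathbb C^n$.
* **(H2)** Let $\Pi$ be a projection of rank $m$ on $\mathbb C^n$, and let $N'$ be the random photon number of the corresponding modes. Then $|\Pi A|^2$ is distributed as a sum of $m+N'$ independent exponential variables of mean one. This follows from $|\langle\alpha|k\rangle|^2=e^{-|\alpha|^2}|\alpha|^{2k}/k!$ after integrating out the phases. In particular, for $x\geq0$, we have $\hat N/n\lesssim x$ if and only if $|A|^2/n\lesssim x+1$.
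* **(H3)** For random vectors $A\in\mathbb C^n$ and $x\geq0$, we have $|A|^2/n\lesssim x$ if and only if $|A+Z_t|^2/n\lesssim x+t$. Indeed, $|Z_t|^2/n\to t$, and given $A$ the cross term is Gaussian with variance $2t|A|^2$.

**Proof of property 1.** Let $P>P_L$ and fix a sequence of protocols as in Definition 2. By Lemma 1(a) in the Appendix, there are states $\sigma_0,\ldots,\sigma_L$ of type $j$ with
$$\Phi_{\sigma_k}(\xi)=e^{-D_L|\xi|^2}\,\Phi_{\rho_+}(\sqrt G\xi)^k\,\Phi_{\rho_-}(\sqrt G\xi)^{L-k}.$$
Equation (2) gives $\mathcal N(\rho_+\otimes\sigma_k)=\mathcal N(\rho_-\otimes\sigma_{k+1})$ for $k<L$. For the uniform mixture $\bar\sigma$ of the $\sigma_k$, it follows that
$$\mathcal N((\rho_+-\rho_-)\otimes\bar\sigma)=\frac{\mathcal N(\rho_+\otimes\sigma_L)-\mathcal N(\rho_-\otimes\sigma_0)}{L+1}.$$
Hence $\mathbb E[UV]\le1/(L+1)$ under the attack $\bar\sigma$, for every measurement.

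By Lemma 2, the probability that $\bar\sigma$ violates the energy limit of Definition 1 tends to zero. If $j=0$, we condition its mixing measure on $|\beta|^2\le nP$. If $j=1$, we project it onto $\hat N\le nP$ and normalize. In both cases we obtain an element of $\mathcal J_j$ at trace distance $o(1)$ from $\bar\sigma$. Thus $\mathrm{corr}\le1/(L+1)+o(1)$. $\square$

**Proof of property 2.** Let $P<P_L$. Below, "with high probability" means with probability tending to one as $n\to\infty$, uniformly over $\sigma\in\mathcal J_j$.

**Effective Channel.** The receiver heterodynes all modes and divides the outcome by $\sqrt{1-\eta}$. By (2) and (H1), the result is distributed as $B+\sqrt GA$, where $A$ and $B$ are independent heterodyne outcomes of $\rho_U$ and $\sigma$. We single out one mode and label it $0$. By (H2) for $j=1$, and since $B=\beta+Z_1$ for $j=0$,
$$|B|^2/n\lesssim P+1,\qquad|B_0|^2/n\lesssim P\tag{5}$$
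uniformly over $\mathcal J_j$.

The receiver now draws $k$ uniformly from $\{0,\ldots,L-1\}$. It independently simulates $k$ heterodyne outcomes of $\rho_+$ and $L-1-k$ of $\rho_-$, and adds $\sqrt G$ times their sum to its record. This produces
$$Y=B+\sqrt G\,(A_1+\cdots+A_L).$$
Its output is $V=\varphi(Y)$ for a test $\varphi$ with values $\pm1$. Let $\mu_k$ be the mean of $\varphi(Y)$ when exactly $k$ of the $A_l$ come from $\rho_+$. Then
$$\mathbb E[UV]=\frac1{2L}\sum_{k=0}^{L-1}(\mu_{k+1}-\mu_k)=\frac{\mu_L-\mu_0}{2L}.\tag{6}$$
Let $\mathsf H_\pm$ be the hypothesis that all $A_l$ come from $\rho_\pm$. By (6), it suffices to find, for each $\delta>0$, states and a test with error probability at most $\delta+o(1)$ under both hypotheses, uniformly over $\mathcal J_j$.

If $P<L^2GE$, choose $E'<E$ with $P<L^2GE'$. The sender puts $|\pm\sqrt{nE'}\rangle$ into mode $0$ and vacuum elsewhere. Under $\mathsf H_\pm$,
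$$Y_0=B_0\pm L\sqrt{nGE'}+Z_{LG}.\tag{7}$$
By (5), the sign of $\mathrm{Re}\,Y_0$ is correct with high probability.

From now on let $L^2GE\le P<P_L$. Choose $0<E'<E$ and $\epsilon>0$ such that
$$\theta:=P-L^2GE'+2\epsilon,\qquad\nu:=\theta+3\epsilon$$
satisfy $\nu<D_L$. We keep the signal $|\pm\sqrt{nE'}\rangle$ in mode $0$. Its sign will be readable if the jammer spends more than about $\theta$ photons per mode elsewhere. If the jammer spends less, the remaining modes will reveal the hypothesis.

**A Witness.** By Lemma 1(b), there is a one-mode state $\rho$ of class $X$, with finite mean photon number $N_\rho$, such that
$$f(\xi)=e^{-(\nu+j/2)|\xi|^2}\Phi_\rho(\sqrt G\xi)^L$$
is not $j$-positive. One of the Hermitian matrices (3) with $h=j$ therefore has a negative eigenvalue. Collecting terms in the corresponding quadratic form gives a finitely supported function $c$ on $\mathbb C$ with $c(-\xi)=\overline{c(\xi)}$ and
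$$\sum_\xi c(\xi)f(\xi)=-\kappa<0,\qquad\sum_\xi c(\xi)f'(\xi)\ge0\ \text{ for all }j\text{-positive }f'.$$
For $\tau\ge0$, define the real trigonometric polynomial
$$w_\tau(z):=\sum_\xi c(\xi)\,e^{(LG+1-j/2-\tau)|\xi|^2}e_\xi(z).$$
If $b$ is the heterodyne outcome of a one-mode state $\sigma'$ of type $j$, then
$$\mathbb E\,w_\tau(b+Z_{LG})=\sum_\xi c(\xi)e^{-(j/2+\tau)|\xi|^2}\Phi_{\sigma'}(\xi)\ge0.\tag{8}$$
Here we used (4) and the fact that random displacements preserve the type. If instead $a_1,\ldots,a_L$ are independent heterodyne outcomes of $\rho$, and $u,\tau\ge0$ satisfy $u+\tau=\nu+1$, then
$$\mathbb E\,w_\tau\Big(Z_u+\sqrt G\sum_la_l\Big)=\sum_\xi c(\xi)f(\xi)=-\kappa.\tag{9}$$

The receiver will estimate $u$ from neighboring modes. For $y\in\mathbb C^d$ and a unit vector $v\in\mathbb C^d$, write $y^\perp:=y-\langle v,y\rangle v$ and set
$$\psi(y,v):=\tau\,w_\tau(\langle v,y\rangle),\qquad\text{where }\tau=\big(\nu+1+LG-|y^\perp|^2/d\big)_+.\tag{10}$$
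This function is continuous, and $|\psi|\le H$ for a constant $H$ independent of $d$. For $b\in\mathbb C^d$, let
$$m_d(b,v):=\mathbb E\,\psi\Big(b+\sqrt G\sum_la_l\,v+Z_{LG}^\perp,\ v\Big).\tag{11}$$
By dominated convergence, $m_d$ is continuous as well.

**The Protocol.** Put $\gamma:=\kappa\epsilon/4$. We fix three parameters in the following order, all independent of $n$.

First, choose $d$ so large that $E'+N_\rho/d<E$, that $x:=GL^2(N_\rho+2)/d$ satisfies
$$2\sqrt{(P+1+LG)\,x}+x<\epsilon,\tag{12}$$
and that, for the uniform probability measure on unit vectors,
$$\int m_d(b,v)\,dv\le-\kappa\big(\nu+1-|b|^2/d\big)_++\gamma\qquad\text{for all }b\in\mathbb C^d.\tag{13}$$
Lemma 3 shows that (13) holds for all large $d$.

Second, let $R:=4H(\nu+1)/\gamma$. By uniform continuity, there is a finite set $\mathcal V$ of unit vectors such that every unit vector $v$ has a $v'\in\mathcal V$ with
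$$|m_d(b,v)-m_d(b,v')|\le\gamma/2\qquad\text{whenever }|b|^2\le Rd.\tag{14}$$

Third, choose $K\in\mathbb N$ such that
$$(1-|\mathcal V|^{-L})^{\epsilon K/(\nu+1)}\le\delta.\tag{15}$$

Set $r:=\lfloor(n-1)/(Kd)\rfloor$. Apart from mode $0$, we use $n':=Krd$ modes, arranged in $K$ *groups* of $r$ *cells* with $d$ modes each. The remaining modes carry vacuum and are ignored. We write $Y',B'$ for the restrictions of $Y,B$ to the $n'$ modes, and $Y_{it},B_{it}$ for the restrictions to cell $t$ of group $i$.

In $\rho_-$, all cells carry vacuum. To prepare $\rho_+$, the sender privately draws independent uniform directions $v_1,\ldots,v_K\in\mathcal V$. In every cell of group $i$, it puts $\rho$ into the mode $v_i$ and vacuum into the orthogonal modes. Both states are of class $X$. They obey the energy limit, because $\hat N/n\lesssim E'+N_\rho/d$ by the law of large numbers. Note that under $\mathsf H_+$ each of $A_1,\ldots,A_L$ has its own independent directions.

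The test computes
$$\hat\nu:=\frac{|Y'|^2}{n'}-LG-1,\qquad T_{i,v}:=\frac1r\sum_{t=1}^r\psi(Y_{it},v)\quad(i\le K,\ v\in\mathcal V).$$
If $\hat\nu>\theta$, it outputs the sign of $\mathrm{Re}\,Y_0$. If $\hat\nu\le\theta$, it outputs $+1$ when some $T_{i,v}<-\gamma$, and $-1$ otherwise.

**Error Analysis.** We first show that, with high probability under either hypothesis,
$$\big|\hat\nu+1-|B'|^2/n'\big|\le\epsilon.\tag{16}$$
A cell carrying $\rho$ in direction $v$ has heterodyne outcome $Z_1+(a-\langle v,Z_1\rangle)v$, where $a$ is a heterodyne outcome of $\rho$ and both occurrences of $Z_1$ denote the same vector. The law of the coefficient $a-\langle v,Z_1\rangle$ does not depend on $v$ and has second moment $N_\rho+2$. Hence $Y'=B'+Z_{LG}+\Delta$, with a correction $\Delta$ that may depend on $Z_{LG}$.

Under $\mathsf H_-$ we have $\Delta=0$. Under $\mathsf H_+$, the Cauchy–Schwarz inequality and the law of large numbers give $|\Delta|^2/n'\lesssim x$. By (5), $|B'|^2/n'\lesssim P+1$, and so $(|B'+Z_{LG}|^2-|B'|^2)/n'\to LG$ in probability. Now (12) yields (16).

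It remains to bound three kinds of error.

*(i) An error with $\hat\nu>\theta$.* On the event $\hat\nu>\theta$, and up to an event of vanishing probability, (5) and (16) imply
$$|B_0|^2/n\le(P+1)-(\theta+1-\epsilon)+\epsilon/2=L^2GE'-\epsilon/2.$$
By (7), the probability of such an error tends to zero.

*(ii) An error with $\hat\nu\le\theta$ under $\mathsf H_-$.* Here $Y'=B'+Z_{LG}$. Fix $i$ and $v$. By (H1), we may first reveal the components of $B$ and $Z_{LG}$ orthogonal to $v$ in all cells of group $i$. This fixes the values of $\tau$ in (10). We then reveal the components along $v$, one cell after another.

Conditioned on everything revealed before, $\langle v,B_{it}\rangle$ is the heterodyne outcome of a one-mode state of type $j$. For $j=0$ this holds because conditioning only reweights a mixture of coherent states. By (8), each term of $T_{i,v}$ has nonnegative conditional mean. Azuma's inequality gives
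$$\mathbb P(T_{i,v}<-\gamma)\le e^{-r\gamma^2/(8H^2)}.$$
There are only $K|\mathcal V|$ pairs $(i,v)$, so this error also has vanishing probability.

*(iii) An error with $\hat\nu\le\theta$ under $\mathsf H_+$.* By (16), it suffices to fix $B'=b$ with $|b|^2/n'\le\nu+1-2\epsilon$ and to bound the probability that all $T_{i,v}\ge-\gamma$. Call group $i$ *quiet* if
$$\frac1r\sum_t\frac{|b_{it}|^2}d\le\nu+1-\epsilon.$$
By Markov's inequality, at least $\epsilon K/(\nu+1)$ groups are quiet.

In a quiet group, averaging (13) over $t$ shows that some unit vector $v$ satisfies
$$\frac1r\sum_tm_d(b_{it},v)\le-\kappa\epsilon+\gamma=-3\gamma.$$
At most a fraction $(\nu+1)/R=\gamma/(4H)$ of its cells have $|b_{it}|^2>Rd$. By (14) and $|m_d|\le H$, there is therefore a $v_i^*\in\mathcal V$, determined by $b$, with
$$\frac1r\sum_tm_d(b_{it},v_i^*)\le-2\gamma.$$

The directions of $A_1,\ldots,A_L$ are independent of $B$. By (15), with probability at least $1-\delta$ there is a quiet group $i$ in which all $L$ directions equal $v_i^*$. Given such directions, the terms of $T_{i,v_i^*}$ are independent, are bounded by $H$, and have the means $m_d(b_{it},v_i^*)$. Hoeffding's inequality gives $T_{i,v_i^*}<-\gamma$, except with probability at most $e^{-r\gamma^2/(2H^2)}$.

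Altogether, $\mu_0\le-1+o(1)$ and $\mu_L\ge1-2\delta-o(1)$ uniformly over $\mathcal J_j$. Equation (6) gives $\liminf_n\mathrm{corr}\ge(1-\delta)/L$. Since $\delta>0$ was arbitrary, property 2 follows. $\square$

## 3 Appendix

For states $\rho_1,\ldots,\rho_L$ on $n$ modes and $\nu\ge0$, put
$$F(\xi):=e^{-\nu|\xi|^2}\prod_{l=1}^L\Phi_{\rho_l}(\sqrt G\xi).\tag{17}$$
The first lemma identifies $D_L$ as the least noise for which this superposition is always a state of type $j$.

**Lemma 1.** *Fix $X$, $j$ and $L$.*

*(a) If $\nu=D_L$ and all $\rho_l$ are of class $X$, then $F=\Phi_\sigma$ for a state $\sigma$ of type $j$.*

*(b) If $0\le\nu<D_L$, there is a one-mode state $\rho$ of class $X$ with finite mean photon number such that, for $\rho_1=\cdots=\rho_L=\rho$, the function $e^{-j|\xi|^2/2}F(\xi)$ is not $j$-positive.*

*Proof.* By (4), both parts concern the $j$-positivity of
$$f(\xi):=e^{-j|\xi|^2/2}F(\xi)=e^{-s|\xi|^2/2}\prod_l\chi_{\rho_l}(\sqrt G\xi),\qquad s:=2\nu+j-LG.$$
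For $X=\mathsf{all}$, definition (1) can be rewritten as
$$2D_L+j-LG=\min_{k\in\{0,\ldots,L\}}|j-(L-2k)G|.\tag{18}$$

(a) We use the following known rules [19], [20, Proposition 1.4 and Lemma 1.5].

* The product of an $h$-positive and an $h'$-positive function is $(h+h')$-positive.
* For every state $\rho$, the function $\chi_\rho(\sqrt G\xi)$ is both $G$-positive and $(-G)$-positive. If $\rho$ is Gaussian, it is $h$-positive for all $|h|\le G$.
* The function $e^{-|h||\xi|^2/2}$ is $h$-positive.

For $X=\mathsf{coh}$, the function $F$ is the characteristic function of a sum of independent random amplitudes, so it describes a mixture of coherent states.

For $X=\mathsf{all}$, let $k$ attain the minimum in (18). Regard $L-k$ of the factors $\chi_{\rho_l}(\sqrt G\xi)$ as $G$-positive and the other $k$ as $(-G)$-positive. The Gaussian factor is $(j-(L-2k)G)$-positive. These parameters add up to $j$.

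For $X=\mathsf{Gauss}$, we may assume by multilinearity that all $\rho_l$ are Gaussian. If $LG\ge j$, then $s=0$ and each of the $L$ factors is $(j/L)$-positive. If $LG<j$, then $s=j-LG$ and the preceding argument applies with $k=0$.

(b) There is nothing to prove for $X=\mathsf{coh}$. Suppose first that $s<0$, which is always the case for $X=\mathsf{Gauss}$. For fixed $\xi\ne0$, a strongly squeezed vacuum makes $\chi_\rho(\sqrt G\xi)$ arbitrarily close to one. Then $|f(\xi)|>1$, and a $2\times2$ matrix (3) fails to be positive semidefinite.

Now let $X=\mathsf{all}$ and $s\ge0$. Let $k$ attain the minimum in (18), and put $p:=L-2k$ and $h:=|j-pG|$. Since $D_L>0$, we have $LG>j$. Thus $j/G$ lies within distance one of the set $\{-L,-L+2,\ldots,L\}$, and
$$0\le s<h\le G.\tag{19}$$

We use approximate GKP states [11]. In the position representation, $W(\sqrt\pi)$ is the translation by $\sqrt{2\pi}$, and $W(\mathrm i\sqrt\pi)$ is multiplication by $e^{\mathrm i\sqrt{2\pi}x}$. Let $\phi_N$ be the normalized sum of $N$ translates of a smooth bump of width $1/N$, centered at consecutive multiples of $\sqrt{2\pi}$. Its mean photon number is finite, and both operators change it by $o(1)$ in norm as $N\to\infty$. The Weyl relations give
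$$\lim_{N\to\infty}\chi_{\phi_N}\big(\sqrt\pi(m+\mathrm im')\big)=(-1)^{mm'}\qquad(m,m'\in\mathbb Z).$$

Assume that $f$ is $j$-positive for every choice $\rho=|\phi_N\rangle\langle\phi_N|$. Enumerate the lattice $\sqrt{\pi/G}\,(\mathbb Z+\mathrm i\mathbb Z)$ as $\xi_a=\sqrt{\pi/G}\,(m_a+\mathrm im_a')$, and put
$$\omega_{ab}:=\mathrm{Im}\langle\xi_a,\xi_b\rangle=\frac\pi G(m_am_b'-m_a'm_b).$$
Letting $N\to\infty$ in (3), we find that the kernel
$$e^{-s|\xi_a-\xi_b|^2/2}\,(-1)^{L(m_a-m_b)(m_a'-m_b')}\,e^{\mathrm ij\omega_{ab}}$$
is positive semidefinite on finitely supported vectors. Since $p\equiv L\pmod2$, its middle factor equals
$$(-1)^{Lm_am_a'}\,(-1)^{Lm_bm_b'}\,e^{-\mathrm ipG\omega_{ab}}.$$
The first two signs amount to conjugation by a diagonal unitary. Define
$$Q_t(a,b):=\exp\big(-t|\xi_a-\xi_b|^2/2+\mathrm ih\omega_{ab}\big).$$
After a complex conjugation if $j-pG<0$, we conclude that $Q_s\ge0$.

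The kernel $Q_h$ is the entrywise product $Q_s\circ S$, where $S(a,b):=e^{-(h-s)|\xi_a-\xi_b|^2/2}$. The kernel $S$ is translation invariant on the lattice. By Poisson summation its Fourier symbol is a periodized Gaussian, which is continuous and strictly positive. Hence $S\ge c_0I$ for some $c_0>0$, and the Schur product theorem gives
$$Q_h=Q_s\circ(S-c_0I)+c_0I\ge c_0I.\tag{20}$$

On the other hand, $Q_h$ is the Gram matrix of the coherent states $|\sqrt h\,\xi_a\rangle$. By (19), their amplitudes form a square lattice of cell area $\pi h/G\le\pi$. The theorem on von Neumann lattices [22, 23] states that the coherent states on a lattice of cell area at most $\pi$ are complete, and remain complete when any one of them is removed. So the vacuum lies in the closed span of the others. By (20), its distance from that span is at least $\sqrt{c_0}$. This contradiction shows that some $\phi_N$ has the required property. $\square$

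The second lemma bounds the energy of the attack. The states in it may be entangled across modes.

**Lemma 2.** *For each $n$, let $\rho_1,\ldots,\rho_L$ be $n$-mode states with $\hat N/n\lesssim E$. Fix $\nu\geq0$ and suppose that (17) equals $\Phi_\sigma$ for a state $\sigma$. Then $\hat N/n\lesssim L^2GE+\nu$ in the state $\sigma$. If $\sigma$ is a mixture of coherent states $|\beta\rangle$, then also $|\beta|^2/n\lesssim L^2GE+\nu$.*

*Proof.* Let $A_1,\ldots,A_L$ be independent heterodyne outcomes of $\rho_1,\ldots,\rho_L$. By (H2), $|A_l|^2/n\lesssim E+1$. We claim that
$$|\langle A_l,A_k\rangle|/n\lesssim E\qquad(l\ne k).\tag{21}$$
To prove this, we may assume that both states are supported on $\hat N\le nE$, since projecting and normalizing changes them by $o(1)$ in trace norm. Then $\mathbb E[A_lA_l^*]=I+C_l$ with $C_l\ge0$ and $\mathrm{Tr}\,C_l\le nE$.

Let $\Pi$ project onto the eigenvectors of $C_l+C_k$ with eigenvalue larger than $\sqrt n$. Its rank is at most $2E\sqrt n$. So (H2) gives $|\Pi A_l|^2/n\lesssim E$, and likewise for $A_k$. On the complement, independence gives
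$$\mathbb E|\langle\Pi^\perp A_l,\Pi^\perp A_k\rangle|^2=\mathrm{Tr}\big[\Pi^\perp(I+C_l)\Pi^\perp(I+C_k)\big]\le(1+\sqrt n)\,n(1+E)=o(n^2).$$
The Cauchy–Schwarz inequality on the range of $\Pi$ and Markov's inequality on its complement prove (21). Consequently,
$$\frac1n\Big|\sum_lA_l\Big|^2\lesssim L(E+1)+L(L-1)E=L^2E+L.$$

Let $B$ be the heterodyne outcome of $\sigma$. By (H1) and (17), the vectors $B+Z_{LG}$ and $\sqrt G\sum_lA_l+Z_{\nu+1}$ have the same characteristic function. Applying (H3) twice gives $|B|^2/n\lesssim L^2GE+\nu+1$. The first assertion now follows from (H2). The second follows from $B=\beta+Z_1$ and (H3). $\square$

The last lemma uses the familiar fact that a fixed vector looks Gaussian along a random direction.

**Lemma 3.** *The function $m_d$ defined in (11) satisfies*
$$\lim_{d\to\infty}\ \sup_{b\in\mathbb C^d}\Big|\int m_d(b,v)\,dv+\kappa\big(\nu+1-|b|^2/d\big)_+\Big|=0.$$

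*Proof.* By passing to subsequences, it suffices to consider vectors $b_d$ with $|b_d|^2/d\to u\in[0,\infty]$. Let $v$ be uniform on the unit sphere, and let $y$ be the first argument of $\psi$ in (11). Then $y^\perp=(b_d+Z_{LG})^\perp$. Since $v$ is independent of $b_d+Z_{LG}$, the ratio $|y^\perp|^2/|b_d+Z_{LG}|^2$ tends to one in probability. Hence $|y^\perp|^2/d\to u+LG$, and the variable $\tau$ in (10) converges in probability to $\tau_\infty:=(\nu+1-u)_+$.

If $\tau_\infty=0$, the integral tends to zero because $\tau$ and $w_\tau$ are bounded. Otherwise $u<\nu+1$. Representing $v$ as a normalized Gaussian vector shows that $\langle v,b_d\rangle$ converges in law to $Z_u$. Thus $\langle v,y\rangle$ converges in law to $Z_u+\sqrt G\sum_la_l$. The function $(\tau,z)\mapsto\tau w_\tau(z)$ is bounded and continuous on $[0,\nu+1+LG]\times\mathbb C$. By (9), the integral tends to $-\kappa\tau_\infty$. $\square$
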